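# ITERATION BOUNDS FOR TARGET-FOLLOWING ALGORITHMS ON MINIMUM COST FLOW PROBLEMS WITH LARGE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** Masuzawa, Mizuno and Mori solve a minimum cost flow problem in $O(|E|^{1/2}\log(|V|M))$ Newton steps by following targets from a non-central initial point. We determine how far other targets and longer steps can reduce the dependence on $M$, the largest absolute value in the data. We allow all straight steps that stay within a constant distance of the target points, and take the worst case over the initial points their construction admits. If equal initial complementarity products always receive equal targets, then $\Omega(|E|^{1/4}\log M)$ steps are necessary for arbitrarily large $M$, and $O(|E|^{1/4}\log M+|E|^{5/2}\log|E|)$ Newton steps suffice. If the target curve is an arbitrary, possibly random, function of the initial products, then $\Omega(\sqrt{\log M})$ steps are necessary on networks with three arcs. For each fixed number of arcs, a random curve can be followed with $O(\sqrt{\log M})$ straight steps in expectation. In particular, no algorithm of either kind is strongly polynomial.

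## 1. Introduction

Let $A$ be the node-arc incidence matrix of a connected digraph $G=(V,E)$. We consider the minimum cost flow problem and its dual,

$$
\begin{array}{lll}
(P)&\min\ c^tx&\text{subject to } Ax=b,\ x+w=u,\ x,w\ge0,\\
(D)&\max\ b^ty-u^tq&\text{subject to } A^ty-q+p=c,\ p,q\ge0 .
\end{array}
$$

The data are integers, every capacity is at least 2, and $M$ is the largest absolute value in the data.

Masuzawa, Mizuno and Mori [10] solve (P) in $O(|E|^{1/2}\log(|V|M))$ iterations. They start at an integral interior point, which may be far from the central path. They then steer the products $x_{ij}p_{ij}$ and $w_{ij}q_{ij}$ along a sequence of targets computed in advance from the initial products. This technique is due to Mizuno [12] and was developed further in [8, 9, 14]. The authors of [10] doubted that an interior point algorithm could be made strongly polynomial without scaling.

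For algorithms that start near the central path, this doubt has been removed. The algorithm of Vavasis and Ye [15] needs $O(|E|^{3.5}\log|E|)$ iterations on (P), and that of Dadush, Huiberts, Natura and Végh [5] needs $O(|E|^{2.5}\log^2|E|)$. One might expect that long steps would remove $M$ from the bound of [10] as well.

We show that they cannot. Our model allows every straight step that stays within a constant distance of the target points, and it starts from an initial point admitted in [10]. Call a target *symmetric* if it gives equal values to products that were equal initially. The targets of [10] and of [8, 14] are symmetric. Our results are as follows.

- With symmetric targets, even adaptively chosen ones, $\Omega(|E|^{1/4}\log M)$ steps are needed in the worst case, for arbitrarily large $M$ (Theorem 4).
- A small change to the algorithm of [10] gives $O(|E|^{1/4}\log M+|E|^{5/2}\log|E|)$ Newton steps (Theorem 9). The two bounds match when $\log M\ge|E|^{9/4}\log|E|$.
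- With any target curve computed from the initial products, possibly at random, $\Omega(\sqrt{\log M})$ steps are needed on some network with three arcs (Theorem 6).
- For each fixed $|E|$, a random target curve can be followed with $O(\sqrt{\log M})$ straight steps in expectation (Theorem 12). Here we prove only that the steps exist.

The upper bounds serve to show that the lower bounds are sharp. Much faster algorithms for (P) are known [4].

Counting straight segments near a path is the method of Allamigeon, Benchimol, Gaubert and Joswig [1]; see also [2, 3, 16]. Their lower bounds concern central paths. Such bounds need growing dimension, since the central path of every linear program can be followed in a number of steps that depends on the dimension alone [2]. Our bounds are unbounded on networks of fixed size. We know of no earlier bound of this kind for target curves.

One source of difficulty is that some variables grow like the square root of the target. Monteiro and Wright [13] studied this behavior for complementarity problems without a strictly complementary solution, where it forces linear convergence. We find it in the centering phase of a linear program. Our count of exceptional parameter values is modeled on the crossover events of [15].

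Section 2 defines the algorithms. Sections 3 and 4 prove the lower bounds, and Sections 5 and 6 prove the upper bounds.

## 2. The algorithms

Put $n=2|E|$, $f=(x,w)$ and $s=(p,q)$. Operations on vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. An *interior point* is a pair $z=(f,s)>0$ that comes from feasible solutions of (P) and (D).

Differences of feasible $f$ lie in $\mathcal W=\{(d,-d):Ad=0\}$, and differences of feasible $s$ lie in $\mathcal W^\perp$. If an interior point exists, then for each *target* $v>0$ there is exactly one interior point $z(v)$ with $fs=v$, and it depends smoothly on $v$ [11].

We first recall the algorithm of [10]. It takes any integral $x^0$ with $0<x^0<u$ and sets

$$w^0=u-x^0,\qquad p^0=e+\max(c,0),\qquad q^0=e+\max(-c,0).\tag{1}$$

If $Ax^0\ne b$, the network is first enlarged. Each node with imbalance $r\neq0$ is joined to one new node by an arc of flow $|r|$, capacity $|r|+1$ and cost $(|V|-1)\max|c_{ij}|+1$. The resulting point $z^0$ has products $v^0$ with $1\le v_i^0\le(|V|M)^{O(1)}$.

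With $\epsilon=(|V|+|E|)^{-2}$, the targets are taken from the curve

$$
\begin{cases}v=\max(v^0,\mu e),&\mu\text{ rising from }v^0_{\min}\text{ to }v^0_{\max},\\ v=\mu e,&\mu\text{ falling from }v^0_{\max}\text{ to }\epsilon/2.\end{cases}\tag{2}
$$

Write $\|a\|_v=\|a/\sqrt v\|/\sqrt{v_{\min}}$. Each iterate and its target satisfy

$$\|fs-v\|_v\le0.3.\tag{3}$$

The Newton step to the next target $v'$ adds the solution of $s\Delta f+f\Delta s=v'-fs$ with $\Delta f\in\mathcal W$ and $\Delta s\in\mathcal W^\perp$. Mizuno [12] proved that the new point is interior and satisfies (3) for $v'$, provided that

$$\|v'-v\|_v\le0.3.\tag{4}$$

Once $fs<\epsilon e$, one maximum flow computation gives an optimal solution [10].

We now define a larger class of algorithms. Fix any constant $\rho>0$. Constants hidden in $O$ and $\Omega$ may depend on $\rho$.

- An interior point $z$ is *near* $v$ if $\|\ln z-\ln z(v)\|\le\rho$.
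- A *run with $T$ steps* is a continuous path $Z(t)$, $0\le t\le T$, of interior points that starts at $z^0$ and is affine between consecutive integers.
- A *target curve* is a continuous path $v(\tau)>0$, $0\le\tau\le1$, with $v(0)=v^0$.
- A run *follows* the curve if $Z(t)$ is near $v(\tau(t))$ for some continuous nondecreasing map $\tau$ from $[0,T]$ onto $[0,1]$. Its *breakpoints* are $\tau(1),\dots,\tau(T-1)$.

The steps may have any direction and length, and may be chosen with full knowledge of the instance. Some restriction on the targets is unavoidable, because the segment from $z^0$ to a nearly optimal point follows the curve of its own products.

**Lemma 1** *If interior points $z,z'$ have products $v,v'$, then*

$$\big\|\sqrt v\,(\sqrt{f'/f}-e)\big\|\le2\big\|\sqrt{v'}-\sqrt v\big\|,$$

*and the same holds with $s$ in place of $f$.*

Proof: We have $(f'-f)(s'-s)=(\sqrt{v'}-\sqrt v)^2-(\sqrt{f's}-\sqrt{fs'})^2$. The components of the left side sum to zero, so $\|\sqrt{f's}-\sqrt{fs'}\|=\|\sqrt{v'}-\sqrt v\|$. The number $(v_iv_i')^{1/4}$ lies between $\sqrt{f_i's_i}$ and $\sqrt{f_is_i'}$, and also between $\sqrt{v_i}$ and $\sqrt{v_i'}$. Hence

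$$|\sqrt{f's}-\sqrt v|\le|\sqrt{f's}-\sqrt{fs'}|+|\sqrt{v'}-\sqrt v|.$$

Taking norms proves the claim for $f$. The case of $s$ is the same. □

The model contains the algorithm of [10], even when condition (4) is dropped.

**Lemma 2** *Suppose that successive Newton steps produce interior points satisfying (3). Then the polygon through the iterates follows the polygon through the targets, with $\rho=4$.*

Proof: Consider a step from $z$, with target $v$, to $z'$, with target $v'$. After a fraction $\theta$ of the step, the products $\hat v$ differ from $v_\theta=(1-\theta)v+\theta v'$ by

$$(1-\theta)(fs-v)+\theta^2(f's'-v').$$

Since $v_\theta\ge(1-\theta)v$ and $v_\theta\ge\theta v'$, we get $\|\hat v-v_\theta\|_{v_\theta}\le0.6$. Thus $\hat v\ge0.4v_\theta$ and $\|\sqrt{\hat v}-\sqrt{v_\theta}\|\le0.37\sqrt{(v_\theta)_{\min}}$. Now apply Lemma 1 and the inequality $|\ln(1+a)|\le1.85|a|$ for $|a|\le0.74$. The logarithmic distance is at most $2\sqrt2\cdot1.85\cdot0.74<4$. □

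## 3. A lower bound for symmetric targets

We describe an arc by positive integers $(x^0,p^0;w^0,q^0)$ with $\min(p^0,q^0)=1$. Its capacity is $x^0+w^0$ and its cost is $p^0-q^0$. We put $b=Ax^0$, so these numbers form the initial point (1) and no arcs are added.

The flow on a bridge is constant. On a cycle that is a block of $G$, we have $f_i=f_i^0+\varepsilon_i\xi$ with signs $\varepsilon_i$ and one variable $\xi$. At $z(v)$, this variable is the unique solution of

$$\sum_i\varepsilon_i(s_i-s_i^0)=0,\qquad s_i=v_i/f_i>0.\tag{5}$$

A *2-cycle* is a pair of antiparallel arcs.

**Lemma 3** *Let $\alpha,\beta,g$ be positive affine functions on $[0,1]$ with $|\ln(\alpha\beta/g)|\le\gamma$. Then*

$$\min\{|\ln(\alpha_1/\alpha_0)|,\ |\ln(\beta_1/\beta_0)|\}=O(\sqrt\gamma+\gamma),$$

*where subscripts denote arguments.*

Proof: Let $\ln D$ be this minimum. Since $g$ is affine, the ratio of $(1-\theta)\alpha_0\beta_0+\theta\alpha_1\beta_1$ to $\alpha_\theta\beta_\theta$ lies between $\exp(-2\gamma)$ and $\exp(2\gamma)$. At $\theta=1/2$ the ratio is

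$$1+\frac{\alpha_1-\alpha_0}{\alpha_1+\alpha_0}\cdot\frac{\beta_1-\beta_0}{\beta_1+\beta_0}.$$

So $\tanh^2(\frac12\ln D)\le\exp(2\gamma)-1$, which settles the case $\gamma\le0.1$.

For larger $\gamma$ we use two estimates. If $\alpha$ rises and $\beta$ falls, then $\alpha_{1/2}\beta_{1/2}\ge\alpha_1\beta_0/4\ge(D/4)\max(\alpha_0\beta_0,\alpha_1\beta_1)$. If both rise, then $\theta=1/D$ gives $\alpha_\theta\beta_\theta\le(4/D)\theta\alpha_1\beta_1$. Either way $D\le4\exp(2\gamma)$. The other cases are symmetric. □

**Theorem 4** *Let $k\ge1$ and $S\ge\max(k,S_0)$ be integers, where $S_0$ depends only on $\rho$. There is an instance with $|E|=5k$ and $M=4S^2$, together with an initial point (1), that has the following property. If every point of a run is near some symmetric target, and the run ends with $fs<e$, then it has $\Omega(|E|^{1/4}\log M)$ steps.*

Proof: Put $H=2S^2$. Join $k$ copies of each of the following blocks in a chain.

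| Block | Shape | Arcs |
|---|---|---|
| I | bridge | $(1,1;1,1)$ |
| II | 2-cycle | $(1,1;2S,S)$ and $(2S,S;H,1)$ |
| III | 2-cycle | $(1,1;2S,S)$ and $(H,1;H,1)$ |

Each node lies in at most two blocks, so $M=2H$. Every initial product is $1$ or $H$. A symmetric target $v$ replaces these by two numbers $\lambda$ and $hH$. At $z(v)$, all copies of a block have the same values.

In block I we have $p=\lambda$. Let $x=1+\xi$ be the flow on the first arc of block II. Let $x'=1+\xi'$ and $p'=\lambda/x'$ belong to the first arc of block III. Equation (5) reads

$$\frac{\lambda}{hx}=\frac{\xi}{1-\xi^2/(4S^2)}+\frac1{1-\xi/H},\qquad p'+S-1=h\left(\frac{S}{1-\xi'/(2S)}+\frac{2H\xi'}{H^2-\xi'^2}\right).\tag{6}$$

At a point of the run near $v$, let $\bar\lambda,\bar x,\bar x',\bar p'$ be the means of these four coordinates over the $k$ copies. They are affine along each step. The logarithmic errors $\eta_1,\dots,\eta_k$ of the copies satisfy $|\eta_j|\le\rho$ and $\sum|\eta_j|\le\rho\sqrt k$. By Jensen's inequality and $\exp\eta_j\le1+|\eta_j|\exp\rho$, each mean has logarithmic error $O(k^{-1/2})$.

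Call the point *regular* if $\bar x,\bar x',\bar p'\in[S^{-1/2},S^{1/2}]$. At a regular point, the second equation of (6) gives $h=1+O(S^{-1/2})$. The right side of the first equation is

$$x+O\big((|\xi|+|\xi|^3)/S^2\big)=x(1+O(1/S)).$$

Hence $\lambda=x^2(1+O(S^{-1/2}))$. As $S\ge k$, every regular point satisfies

$$\ln(\bar x^2/\bar\lambda)=O(k^{-1/2}),\qquad\ln(\bar x'\bar p'/\bar\lambda)=O(k^{-1/2}).\tag{7}$$

A regular point has products of order $H$, so the last point of the run is not regular. Cut the run when one of $\bar x,\bar x',\bar p'$ first equals $S^{\pm1/2}$.

On each remaining step, Lemma 3 and the first relation of (7) show that $\ln\bar x$ changes by $O(k^{-1/4})$. The same then holds for $\ln\bar\lambda$. By Lemma 3 and the second relation, it holds for one of $\ln\bar x'$ and $\ln\bar p'$, and therefore for both. These logarithms start at $0$, and one of them reaches $\pm\frac12\ln S$. So there are $\Omega(k^{1/4}\ln S)$ steps. □

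Theorem 4 uses a particular $x^0$. For the curve (2), the artificial arcs cause the same difficulty under the natural choice $x^0=u/2$.

**Proposition 5** *Let $k\ge1$ and $U\ge\max(k^2,U_0)$ be integers, where $U_0$ depends only on $\rho$. There is an instance with $|E|=2k+1$ and $M=2U$ on which, for $x^0=u/2$, every run that follows (2) has $\Omega(|E|^{1/4}\log M)$ steps.*

Proof: Take a star with $k$ entering and $k$ leaving arcs of capacity $2U$ and cost $0$, whose leaves have demand $0$. Attach to the center one more bridge of capacity $2$ and cost $U$, and let the demands force a unit flow on it. Each of the $2k$ leaves receives an artificial arc $(U,B;1,1)$, where $B=(2k+1)U+2$.

Consider the rising part of (2) with $2U\le\mu\le U^{3/2}$. By symmetry, the $4k$ arcs other than the bridge carry the same flow $U-\xi$ at $z(v)$. Summing the dual constraints around a directed cycle gives

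$$\frac\mu{1+\xi}=1+\frac{B\xi}{U-\xi}+\frac{2\mu\xi}{U^2-\xi^2}.$$

Thus $0<\xi\le U^{3/4}$, and the last term is $O(U^{-1/2})$ times the one before it. It follows that $w=1+\xi=\Omega(\sqrt{U/k})=\Omega(U^{1/4})$ and $\mu=(B/U)w^2(1+O(U^{-1/4}))$.

The star arcs have $p=\mu/(U-\xi)$, so $\ln(Bw^2/(U^2p))=O(k^{-1/2})$. Average $w$ and $p$ over $k$ copies and apply Lemma 3. Each step changes $\ln\bar w$ by $O(k^{-1/4})$, while the total change is $\frac14\ln U-O(1)$. □

## 4. A lower bound for arbitrary target curves

We now drop symmetry. As in [10], the targets are computed in advance from $v^0$.

**Theorem 6** *Let $H$ be a sufficiently large power of 4. There is a finite family of instances with $|V|=|E|=3$ and $H\le M\le2H$, with initial points (1) that share the same $v^0$, such that the following holds.*

*(a) For every random target curve that ends with $v<e$, some instance requires $\Omega(\sqrt{\log M})$ steps in expectation to follow it.*

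*(b) If the curve is a polygon with at most $\ell\ge2$ edges, each satisfying (4), then some instance requires $\Omega(\log M/\log\ell)$ steps in expectation.*

Put $S=\sqrt H$. The products $x_1p_1$ and $x_2p_2$ start at $1$, and their targets are denoted by $\alpha_1,\alpha_2$. The other four products start at $H$, and their targets are written $H(1+\delta_i)$. Unless stated otherwise, these four have $(f_i^0,s_i^0)=(H,1)$. The instances are as follows.

- In $I_0$, arcs 1 and 2 form a 2-cycle, and arc 3 is a bridge.
- In $I_1$, arc 1 is $(1,1;S,S)$ and forms a 2-cycle with arc 3, and arc 2 is a bridge. The instance $I_2$ exchanges arcs 1 and 2.
- In $J_{i,X}$, the arcs form a triangle, with arc 2 directed against the other two. Here $i$ is one of the four large products, $X\in[4,S]$ is a power of 4, and $(f_i^0,s_i^0)=(X,H/X)$.

Fix a curve, and for each instance a run that follows it. Let $\Lambda_0\le\Lambda\le S^{1/4}$, where $\Lambda_0$ is a large constant. Put

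$$F=\Lambda^3,\qquad L=\left\lfloor\frac{\ln(S/2)}{8\ln F}\right\rfloor,\qquad\sigma_l=2F^l,\qquad\bar\delta_l=\frac{\Lambda\sqrt{\sigma_l}}S\quad(0\le l<8L).$$

Then $\sigma_l\le S$ and $\bar\delta_l\le S^{-1/4}$. Let $\tau_l$ be the first time at which $\alpha_1+\alpha_2=\sigma_l$ or $\max|\delta_i|=\bar\delta_l$. It exists because the curve ends with $v<e$. Call level $l$ *calm* if $\alpha_1+\alpha_2=\sigma_l$ at time $\tau_l$.

**Lemma 7** *If levels $l,\dots,l+3$ are calm, then one of the runs on $I_0,I_1,I_2$ has a breakpoint in $(\tau_l,\tau_{l+3})$.*

Proof: Suppose not. In each of the three runs, one step contains points near the targets at $\tau_l,\dots,\tau_{l+3}$, in this order. Give these points affine parameters $0\le\theta_1\le\theta_2\le1$, which depend on the run. Every positive affine function $p$ on $[0,1]$ satisfies

$$(1-\theta_2)\,p(\theta_1)\le p(\theta_2),\qquad\theta_1\,p(\theta_2)\le\theta_2\,p(\theta_1).\tag{8}$$

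In $I_0$, equation (5) shows that the common flow $x$ of arcs 1 and 2 is $\Theta(\alpha_1+\alpha_2)$ at the four times. Since $x(\theta_2)\ge\theta_2x(1)$, we get $\theta_2=O(1/F)\le1/2$. Apply the first inequality of (8) to $p_1$ and $p_2$. It shows that both $\alpha_1=xp_1$ and $\alpha_2=xp_2$ grow by a factor $\Omega(F)$ from $\tau_{l+1}$ to $\tau_{l+2}$.

By symmetry, assume that $\alpha_1\ge\alpha_2$ at $\tau_{l+1}$, and consider $I_1$. Write $x_1=1+\xi$, and let $\delta$ belong to the product $w_1q_1$. At the four times, (5) gives

$$p_1=1+O(S^{-1/4})+\frac{S\delta+\xi}{1-\xi/S}.$$

Put $B=\Lambda\sqrt{\alpha_1+\alpha_2}$, so that $|S\delta|\le B\le S^{3/4}$. If $\xi\ge2B$, then $p_1\ge B$ and $\alpha_1\ge2B^2$, which is impossible. So $\xi<2B$, and $g=x_1+p_1$ satisfies $2\sqrt{\alpha_1}\le g=O(B)$. Along the run we therefore have

$$g(0)=O(\Lambda\sqrt{\sigma_l}),\qquad g(\theta_1)=\Omega(\sqrt{F\sigma_l}),\qquad g(\theta_2)=O(\Lambda F\sqrt{\sigma_l}).$$

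For large $\Lambda_0$ this implies $g(\theta_1)\ge2g(0)$, and so

$$\frac{\theta_2}{\theta_1}=\frac{g(\theta_2)-g(0)}{g(\theta_1)-g(0)}=O(\Lambda\sqrt F).$$

On the bridge, $p_2=\alpha_2$ at the target points. By the second inequality of (8), $\alpha_2$ grows by a factor $O(\Lambda^{5/2})$ from $\tau_{l+1}$ to $\tau_{l+2}$. This contradicts its growth by $\Omega(\Lambda^3)$. □

If level $l$ is not calm, choose $i$ with $|\delta_i(\tau_l)|=\bar\delta_l$. Call the pair $(i,X)$ *exposed* for each power of 4 with $2/\bar\delta_l\le X\le\sqrt\Lambda/\bar\delta_l$. These $X$ lie in $[4,S]$. The *window* of the pair runs from the first time that $|\delta_i|=1/(2X)$ to the first time that $|\delta_i|=2/X$. It lies in $[0,\tau_l]$.

**Lemma 8** *Suppose that the runs on $I_1$ and $I_2$ have no breakpoint inside the window of an exposed pair $(i,X)$. Then the run on $J_{i,X}$ has $\Omega(\log\Lambda)$ steps.*

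Proof: In $J_{i,X}$ we have $x_1=1+\xi$, $x_2=1-\xi$ and $f_i=X+\varepsilon\xi$, with $|\xi|<1$ and $\varepsilon=\pm1$. Put $r=H/X^2\ge\Lambda\sigma_l$. Throughout the window, $\alpha_1+\alpha_2\le\sigma_l$, and (5) gives

$$p_2-p_1=r\,\frac{\varepsilon X\delta_i-\xi}{1+\varepsilon\xi/X}+O(S^{-1/4}).$$

Assume that $\varepsilon X\delta_i=2$ at the end of the window. The case of $-2$ is the same with arcs 1 and 2 exchanged. At the end, $p_2\ge r/2$, and hence $x_2\le2/\Lambda$.

At the beginning, $\xi>3/4$ would make the right side at most $1-r/5$ and the left side at least $-\sigma_l$, which is impossible. So there $x_2\ge1/4$ and $p_2\le4\sigma_l$. Across the window, $x_2$ falls and $p_2$ rises, each by a factor of at least $\Lambda/8$.

The bridge of $I_1$ shows that $\alpha_2$ is within a constant factor of a monotone function on the window. Consider the part of one step on $J_{i,X}$ that lies in the window, and let it take $(x_2,p_2)$ from $(x,p)$ to $(x',p')$. The product at its midpoint is at least $xp'/4$.

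If the monotone function is nondecreasing, this product is $O(x'p')$, so $x=O(x')$ on every step. If it is nonincreasing, the product is $O(xp)$, so $p'=O(p)$ on every step. In both cases $\Omega(\log\Lambda)$ steps are needed. □

Proof of Theorem 6: For (a), take $\ln\Lambda=\sqrt{\ln S}$, so that $L=\Theta(\sqrt{\ln S})$. With probability $1/2$, choose uniformly among $I_0,I_1,I_2$. Otherwise choose uniformly among the $O(\ln S)$ instances $J_{i,X}$. It suffices to show that the expected number of steps is $\Omega(\sqrt{\ln S})$ for each fixed curve.

This is clear if the first three runs have at least $L$ breakpoints in total. Otherwise, split the levels into $2L$ groups of four consecutive levels. By Lemma 7, at least $L$ groups contain a level that is not calm. Different levels give disjoint ranges of $X$, so there are $\Omega(L\ln\Lambda)=\Omega(\ln S)$ exposed pairs.

For fixed $i$, the windows have disjoint interiors. Hence at most $4L$ windows contain a breakpoint of the runs on $I_1$ and $I_2$. Lemma 8 thus applies to a constant fraction of the $J_{i,X}$, which proves (a).

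For (b), take $\Lambda=\max(\ell,\Lambda_0)$. If $\Lambda>S^{1/4}$, there is nothing to prove. An edge that starts before $\tau_l$ changes a large target by at most $0.3\sqrt{2H\sigma_l}$, by (4). Since $0.3\ell\sqrt{2H\sigma_l}<H\bar\delta_l$, every level is calm. Lemma 7 then gives $2L$ breakpoints. □

## 5. An algorithm with longer steps

We keep the initial point (1) and the curve (2). In each iteration, the sign below is $+$ on the rising part and $-$ on the falling part. A move that would pass the end of a part is cut short there.

Step 1: Compute the Newton step to the target with $\mu'=(1\pm n^{-1/4}/20)\mu$.

Step 2: Accept it if the new point is interior and satisfies (3).

Step 3: Otherwise discard it and take the Newton step with $\mu'=(1\pm0.3n^{-1/2})\mu$.

The target in Step 3 satisfies (4), so (3) always holds. By Lemma 2, the algorithm is of the kind covered by Theorem 4.

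**Theorem 9** *This algorithm reaches $fs<\epsilon e$ after $O(|E|^{1/4}\log M+|E|^{5/2}\log|E|)$ Newton steps.*

We shall show that Step 3 is seldom used. Fix an interior point $z^*$ with products $v^*$. For $\mu>0$ and all $i$, we give *types* to the numbers

$$f_i^*\ \ (\text{type }0),\qquad\sqrt{\mu f_i^*/s_i^*}\ \ (\text{type }\tfrac12),\qquad\mu/s_i^*\ \ (\text{type }1).$$

Call $\mu$ *$\Gamma$-generic* if any two of these $3n$ numbers with different types differ by a factor of at least $\Gamma$. A number of type $t$ is proportional to $\mu^t$. Hence

$$\text{the non-generic }\ln\mu\text{ lie in }3n^2\text{ intervals of length at most }4\ln\Gamma.\tag{9}$$

For generic $\mu$, each index is either *light*, with $v_i^*\le\mu/\Gamma^2$, or *heavy*, with $v_i^*\ge\Gamma^2\mu$.

For an interior point $z$, put $d=\sqrt{\mu f/s}$ and $D=\operatorname{diag}(d)$. Let $\Pi$ be the orthogonal projection onto $D^{-1}\mathcal W$. The solution of $s\Delta f+f\Delta s=a$ in $\mathcal W\times\mathcal W^\perp$ is

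$$\Delta f=D\Pi\zeta,\qquad\Delta s=\mu D^{-1}(I-\Pi)\zeta,\qquad\zeta=a/\sqrt{\mu fs}.\tag{10}$$

The space $\mathcal W$ is the kernel of a totally unimodular matrix. Therefore every $a\in\mathcal W$ has a *conformal decomposition* (see [7]). It is a sum of at most $n$ terms $\lambda g$, where $\lambda>0$, $g\in\mathcal W\cap\{0,\pm1\}^n$, and $g_ia_i>0$ whenever $g_i\ne0$. The same holds for $\mathcal W^\perp$.

**Lemma 10** *The following holds for every sufficiently large absolute constant $C$. Let $K\ge n$, and let $\mu$ be $\Gamma$-generic with $\Gamma=K^C$. Let $z$ have products $\tilde v$ such that $\mu/2\le\tilde v_i\le2\mu$ for light $i$, and $|\sqrt{\tilde v_i}-\sqrt{v_i^*}|\le K\sqrt\mu$ for heavy $i$. Put*

$$\pi_i=\sqrt{\tilde v_i/\mu}\ \ (i\text{ light}),\qquad\pi_i=(\sqrt{\tilde v_i}-\sqrt{v_i^*})/\sqrt\mu\ \ (i\text{ heavy}).$$

*Then there is $t\in\{0,\frac12,1\}^n$, equal to $\frac12$ on heavy indices, such that*

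*(a) $|\Pi_{ij}|\le K^{-3}$ whenever $t_i\ne t_j$;*

*(b) $|(\Pi\pi)_j-t_j\pi_j|\le K^{-3}$ for every light $j$.*

Proof: Write $a\preceq a'$ if $a\le K^{O(1)}a'$ with an exponent independent of $C$, and $a\asymp a'$ if this holds in both directions. A quantity is *negligible* if its size is $\preceq1/\Gamma$.

Put $\kappa=\sqrt{\mu/\tilde v}$, $\alpha=\sqrt{f^*/f}$ and $\beta=\sqrt{s^*/s}$. Then $\kappa_i\asymp1$ for light $i$, and $\kappa_i$ is negligible for heavy $i$. Lemma 1 gives $|\alpha_i-1|,|\beta_i-1|\preceq\kappa_i$. Hence the vectors

$$\phi=D^{-1}(f-f^*)=(e-\alpha^2)/\kappa,\qquad\psi=D(s-s^*)/\mu=(e-\beta^2)/\kappa$$

have norms $\preceq1$. They satisfy $\Pi\phi=\phi$ and $\Pi\psi=0$.

We first show that each $d_j$ is $\asymp$ one of the typed numbers. For heavy $j$, we have $d_j\asymp\sqrt{\mu f_j^*/s_j^*}$. For light $j$, we have $d_j\asymp f_j\asymp\mu/s_j$ and $\alpha_j,\beta_j\preceq1$. So $d_j\asymp f_j^*$ if $f_j\le2f_j^*$, and $d_j\asymp\mu/s_j^*$ if $s_j\le2s_j^*$.

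In the remaining case, the decomposition of $f-f^*$ has a term $\lambda g$ with $g_j=1$ and $\lambda\ge f_j/(2n)$. That of $s-s^*$ has a term $\lambda'g'$ with $g'_j=1$ and $\lambda'\ge s_j/(2n)$. Since $g\perp g'$, some $i$ has $g_ig_i'=-1$. Then $f_i<f_i^*$ or $s_i<s_i^*$, so $i$ belongs to a case already settled. Moreover,

$$d_j\preceq\lambda\le|\phi_i|d_i,\qquad\mu/d_j\preceq\lambda'\le|\psi_i|\mu/d_i .$$

Thus $d_j\asymp d_i$, as required.

Let $t_j$ be the type obtained for $d_j$. If $t_i\ne t_j$ and $d_i\le d_j$, then $d_i/d_j$ is negligible by genericity.

Let $Y$ be the coordinate projection onto the indices of one type. Take a unit vector $a\in D^{-1}\mathcal W$ and decompose $Da$ conformally. For a term $\lambda g$, let $i(g)$ minimize $d_i$ over the support of $g$. Then $\lambda\le d_{i(g)}$, so $\lambda D^{-1}g$ is negligible outside the type of $i(g)$.

Add the vectors $\lambda D^{-1}g$ for which $i(g)$ has the chosen type. The sum lies in $D^{-1}\mathcal W$ and differs negligibly from $Ya$. Hence $(I-\Pi)Y\Pi$ is negligible. Subtracting its transpose shows that $Y\Pi-\Pi Y$ is negligible, which proves (a).

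Let $\Theta=\operatorname{diag}(t)$. For light $j$, the number $\alpha_j^2=f_j^*/f_j$ is negligible unless $t_j=0$, and $\beta_j^2$ is negligible unless $t_j=1$. So, up to negligible errors, $t_j\phi_j=t_j\pi_j$ and $(1-t_j)\psi_j=(1-t_j)\pi_j$. For heavy $i$,

$$\frac{\phi_i+\psi_i}2=\pi_i-\frac{(\alpha_i-\beta_i)^2}{2\kappa_i},$$

and the last term is negligible. Thus $\pi$ differs negligibly from $\Theta\phi+(I-\Theta)\psi$. Since $\Theta\Pi-\Pi\Theta$ is negligible, $\Pi\pi$ differs negligibly from $\Theta\phi$. This proves (b). □

On the rising part of (2) we take $z^*=z^0$. On the falling part we take $z^*=z(\epsilon e/2)$. In both cases the target is $v=\max(v^*,\mu e)$, and $v_{\min}=\mu$.

**Lemma 11** *If $\mu$ is $n^C$-generic, then Step 2 accepts.*

Proof: Write $\mu'=(1+h)\mu$, $\tilde v=fs$ and $\eta=(\tilde v-v)/\sqrt{\mu\tilde v}$. By (3), Lemma 10 applies with $K=n$, and $\|\eta\|\le0.3/\sqrt{0.7}<0.36$.

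The vector $\zeta$ of (10) equals $h(\pi_j-\eta_j)-\eta_j$ at a light index $j$. At a heavy index $i$ it equals $-\eta_i$, and there $|\pi_i|\le|\eta_i|$. So $\zeta=h\pi+r$ with $\|r\|\le0.4$.

The new products are $v'+\mu a$, where $a=(\Pi\zeta)((I-\Pi)\zeta)$. By Lemma 10(b), the light components of $\Pi\pi$ and $(I-\Pi)\pi$ are at most 2 in absolute value. The light part of $a$ therefore has norm at most

$$4h^2\sqrt n+4|h|\,\|r\|+\|r\|^2/2\le0.17.$$

It contributes at most $0.17/0.95<0.2$ to $\|\mu a\|_{v'}$. The heavy part has norm at most $\|\zeta\|^2=O(n)$, and contributes $O(n/n^C)\le0.1$. Hence (3) holds at the new point.

In particular, $|\mu a|\le0.3v'$. The products $(1-\theta)\tilde v+\theta(v'+\theta\mu a)$ along the step are then positive. By continuity, the new point is interior. □

Proof of Theorem 9: The total variation of $\ln\mu$ is $O(\log(|V|M))$. So Step 2 accepts $O(n^{1/4}\log(|V|M))$ times. Except at the end of a part, Step 3 moves $\ln\mu$ by $\Omega(n^{-1/2})$. By (9) and Lemma 11, it is used $O(n^{5/2}\log n)$ times. At the last target, (3) gives $fs\le0.65\epsilon e$. Finally, $n=O(|E|)$ also for the enlarged network. □

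## 6. A randomized target curve

We now show that the square root in Theorem 6 is the true order. In this section, constants may depend on $n$ and $\rho$.

**Theorem 12** *For each positive $v^0\in R^n$ and each $\epsilon>0$, there is a random target curve from $v^0$ to $\epsilon e/2$ with the following property. On every instance with $n/2$ arcs and initial products $v^0$, it is followed by a run whose expected number of steps is*

$$O\Big(1+\sqrt{\ln(v^0_{\max}/v^0_{\min})}\Big).$$

*For the initial point (1), this is $O(\sqrt{\log M})$.*

Let $\ln\Lambda$ be the larger of $\sqrt{\ln(v^0_{\max}/v^0_{\min})}$ and a sufficiently large constant. The curve consists of *rounds*, which start at $\mu_0=v^0_{\min},\ \Lambda^2v^0_{\min},\ \Lambda^4v^0_{\min},\dots$ as long as $\mu_0<v^0_{\max}$.

In a round, choose $\nu_i\in[0,1]$ uniformly and independently for the indices with $v_i^0\ge\Lambda^2\mu_0$. Put $\nu_i=0$ for the others. The target is

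$$v(\mu,\omega)=\Big(\sqrt{\max(v^0,\mu e)}+\omega\nu\Big)^2.$$

The pair $(\mu,\omega)$ moves along four straight *legs* through the points

$$(\mu_0,0),\quad(\mu_0,\sqrt{\mu_0}),\quad(\Lambda\mu_0,\Lambda\sqrt{\mu_0}),\quad(\Lambda^2\mu_0,\Lambda\sqrt{\mu_0}),\quad(\Lambda^2\mu_0,0).$$

After the last round the target is a multiple of $e$. A final leg takes it along $\mu e$ to $\epsilon e/2$.

We use uniform finiteness for semialgebraic families [6]. In such a family of functions of one variable, each domain splits into a bounded number of intervals on which the function is monotone and of constant sign.

The coordinates of $z(v(\mu,\omega))$ and their derivatives are semialgebraic jointly in $z^0,\nu,\mu,\omega$, and there are finitely many graphs with $n/2$ arcs. So each coordinate has $O(1)$ monotone pieces along a leg, or as a function of one $\nu_i$. Consequently, if its logarithm stays in an interval of length $B$, then that logarithm has total variation $O(B)$.

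Put $\gamma=\rho/(4\sqrt{2n})$. Suppose that, on a piece of a leg, every coordinate is within a factor $\exp(2\gamma)$ of a positive affine function of the parameter. Then so is the chord of this piece. Hence the chord follows the piece in one step.

Call a round *generic* if all its values of $\mu$ are $\Lambda^C$-generic for $z^*=z^0$.

**Lemma 13** *The second and third legs of a generic round need $O(1)$ steps in expectation. The final leg needs $O(1)$ steps.*

Proof: Put $k=\omega/\sqrt\mu$. On these two legs, $1\le k\le\sqrt\Lambda$. Lemma 10 applies with $K=\Lambda$ for all such $k$ and all $\mu$ of the round. Here $\pi=\chi+k\nu$, where $\chi$ is the indicator vector of the light indices. By Lemma 10(b) and continuity, the types $t_j$ do not change. By Lemma 1, the heavy coordinates are constant within a factor $\exp\gamma$.

Consider the third leg, and put $a=\Pi\chi$. For light $j$, equation (10) gives

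$$\frac{d\ln f_j}{d\ln\mu}=a_j,\qquad\frac{d\ln s_j}{d\ln\mu}=1-a_j,\qquad\frac{\partial\ln f_j}{\partial\nu_i}=2k\Pi_{ij}\quad(i\text{ heavy}).$$

When $\nu_i$ runs over $[0,1]$, Lemma 1 keeps $\ln f_j$ in an interval of length $2\ln(1+2k)$. The bound on total variation gives

$$\mathbb E|\Pi_{ij}|=O(k^{-1}\ln(1+2k)).$$

Since $\chi^ta=\|a\|^2\le n$, we also have

$$\sum_{j\text{ light}}a_j(1-a_j)=\sum_{i\text{ heavy}}a_i^2\le\sqrt n\sum_{i\text{ heavy}}\ \sum_{j\text{ light}}|\Pi_{ij}|.\tag{11}$$

Along the leg, $|d\ln\mu|=2|dk|/k$. So the integral of (11) with respect to $\ln\mu$ has expectation $O(1)$.

By Lemma 1, no coordinate falls by more than a factor $(1+2\sqrt n)^2$ when $\mu$ rises with $\omega$ fixed. There are $O(1)$ monotone pieces, so the negative parts of $a_j$ and $1-a_j$ have integrals $O(1)$. Since $|a_j|\le\sqrt n$, so does the negative part of $a_j(1-a_j)$. The distance from $a_j$ to $\{0,1\}$ is at most $2|a_j(1-a_j)|$. Therefore

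$$\mathbb E\int\sum_{j\text{ light}}\operatorname{dist}(a_j,\{0,1\})\,d\ln\mu=O(1).\tag{12}$$

Cut the leg into $O(1)$ pieces on which each $a_j$ has a fixed nearest value $m_j\in\{0,1\}$. Cut further until each piece contributes at most $\gamma$ to the integral in (12). The expected number of pieces is $O(1)$. On each piece, $f_j$ and $s_j$ are proportional to $\mu^{m_j}$ and $\mu^{1-m_j}$ within a factor $\exp\gamma$. So each piece takes one step.

We transfer these pieces to the second leg by matching equal values of $k$. Matched points have $\mu=\mu_2=k^2\mu_0$ on the second leg and $\mu=\mu_3=\Lambda^2\mu_0/k^2$ on the third. If $\ln\mu$ varies with $k$ fixed, the vector $\zeta$ in (10) is $\pi$. Integrating Lemma 10(b) shows that the ratio of the two values of $f_j$ is $(\mu_2/\mu_3)^{t_j}$, within a factor $\exp(2\Lambda^{-3}\ln\Lambda)\le\exp\gamma$.

The product $\mu_2\mu_3$ is constant. So on a transferred piece, $f_j$ is proportional to $\mu^{2t_j-m_j}$ within a factor $\exp(2\gamma)$. If $t_j=\frac12$, this exponent is $0$ or $1$. Otherwise Lemma 10 gives

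$$|a_j-t_j|=|(\Pi\pi)_j-k(\Pi\nu)_j-t_j|\le(1+kn)\Lambda^{-3}<\tfrac12.$$

Then $m_j=t_j$, and the exponent is again $0$ or $1$. As $s_j=\mu/f_j$, each transferred piece also takes one step.

On the final leg, repeat the argument for the third leg with $\chi=e$. The sum in (11) is then zero, and genericity is not needed. □

Proof of Theorem 12: By Lemma 1, the logarithm of each coordinate stays in an interval of length $O(1)$ on the first and fourth legs. Over a whole round it stays in an interval of length $O(\ln\Lambda)$. Cutting by total variation, we can follow those two legs in $O(1)$ steps and any round in $O(\ln\Lambda)$ steps.

By (9), only $O(1)$ rounds fail to be generic. By Lemma 13, the expected total is

$$O\left(\ln\Lambda+\frac{\ln(v^0_{\max}/v^0_{\min})}{\ln\Lambda}\right),$$

which is the stated bound. □

## 7. Conclusions

The doubt expressed in [10] is justified for that paper's framework. From its initial points, neither symmetric targets nor targets computed from the initial products give a strongly polynomial number of straight steps near the target points.

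For symmetric targets and large data, the best coefficient of $\log M$ has order $|E|^{1/4}$. For random target curves on networks of fixed size, the best worst-case order is $\sqrt{\log M}$.

The lower bounds do not cover curved steps, or wide neighborhoods that only keep each product within a constant factor of its target. We have not optimized the additive term in Theorem 9. It remains open whether a deterministic curve attains the bound of Theorem 12, and whether an efficient algorithm can attain it with a constant polynomial in $|E|$.
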